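\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Variance-sensitive lower tails for sums of functions of correlated Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all square integrable functions $f$ for which the sums $\sum a_if(U_i)$, with $a_i\geq0$ and arbitrarily correlated standard Gaussian variables $U_i$, have a sub-Gaussian lower tail at the scale of their variance, with a constant depending only on $f$. Neither convexity nor smoothness is needed. The proof rests on a H\"older-type inequality whose exponents are governed by the \emph{squared} correlations, at the price of a supremum over translations in each norm. These exponents are optimal up to a universal factor, and exactly optimal for log-concave functions.
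\end{abstract}

\section{Introduction}

Throughout, $\xi$ is a standard normal variable and $U=(U_1,\cdots,U_d)$ is a \emph{normalized} Gaussian vector: it is centered, possibly degenerate, and its covariances $\rho_{ij}=E[U_iU_j]$ satisfy $\rho_{ii}=1$. We study functions $S$ of $U$ for which
\begin{equation}\label{tail}
P(S-ES\leq -t)\leq\exp\left(-\frac{c\,t^2}{\Var S}\right)\quad\forall\,t>0.
\end{equation}
Paouris and Valettas \cite{PV} discovered that convex functions obey such a bound, and Chen \cite{Chen} proved it for them with $c=1/2$; see also \cite{HTW,Val}. Nguyen Tien Dung \cite{Dung} obtained $c=1/2$, together with a version for vectors, under a sign condition on an iterated covariance kernel. That condition covers monotone functions whose second partial derivatives are all non-negative; see also \cite{Tan}.

The examples in \cite{Dung} include sums of log-normal variables and sums of even polynomials of independent coordinates, and its Remark 1.6 points out that the underlying coordinates may be correlated. This suggests a question: \emph{for which $f$ do the sums $S=\sum a_if(U_i)$, $a_i\geq0$, satisfy (\ref{tail}) whatever the correlations are?}

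Convex functions $f$ qualify. For other $f$, the general bounds known to us involve the operator norm of $(\rho_{ij})$. This is the case for the estimates of Adamczak and Wolff \cite{AW} for smooth functions. It is also the case for the following form of the Brascamp--Lieb inequality, due to Chen, Dafnis and Paouris \cite{CDP}, which sharpens a decoupling inequality of Klein, Landau and Shucker \cite{KLS}.

\medskip
\noindent{\bf Theorem A.} {\it If $(\rho_{ij})\leq{\rm diag}(p_1,\cdots,p_d)$ as quadratic forms, then for all Borel functions $g_i\geq0$,
$$E\prod_{i=1}^dg_i(U_i)\leq\prod_{i=1}^d\big(E[g_i(\xi)^{p_i}]\big)^{1/p_i}.$$}

Theorem A can miss the scale of the variance. If $\rho_{ij}=d^{-1/2}$ for $i\neq j$ and $f$ is even and bounded, then $\sum f(U_i)$ has variance $O(d)$, whereas Theorem A gives a Gaussian bound with variance parameter of order $d^{3/2}$.

Our first result answers the question. We write
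$$\bar f(x):=f(x)-E[f(\xi)]-xE[\xi f(\xi)].$$

\begin{thm}\label{char}
Let $f:\R\to\R$ be a Borel function with $E[f(\xi)^2]<\infty$ which is not almost everywhere affine. The following are equivalent.

\noindent (i) There is $c>0$ such that (\ref{tail}) holds for $S=\sum_{i=1}^da_if(U_i)$, for every $d$, every normalized Gaussian vector $U$ and all $a_1,\cdots,a_d\geq0$.

\noindent (ii) $E[(\xi^2-1)f(\xi)]>0$, and there is $s>0$ such that
\begin{equation}\label{cond}
E\big[e^{-\theta\bar f(b+\xi)}\big]\leq e^{s^2\theta^2/2}\quad\forall\,b\in\R,\ \theta\geq0.
\end{equation}
\end{thm}

The implication $(ii)\Rightarrow(i)$ comes from our second result, in which the correlations of Theorem A are replaced by their squares. For a Borel function $g\geq0$ and $p>0$, put
$$\|g\|_{p,*}:=\sup_{b\in\R}\big(E[g(b+\xi)^p]\big)^{1/p}.$$

\begin{thm}\label{holder}
Let $U$ be a normalized Gaussian vector and suppose that
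\begin{equation}\label{sq}
\sum_{i,j=1}^d\rho_{ij}^2\,y_iy_j\leq\sum_{i=1}^dp_iy_i^2\quad\forall\,y\in\R^d.
\end{equation}
Then, for all Borel functions $g_i:\R\to[0,\infty)$ for which the norms below are finite,
\begin{equation}\label{main}
E\prod_{i=1}^dg_i(U_i)\leq\prod_{i=1}^d\|g_i\|_{Kp_i,*},
\end{equation}
where $K$ is a universal constant; one may take $K=10^6$. If all the $g_i$ are log-concave, then (\ref{main}) holds with $K=1$.
\end{thm}

Both theorems are proved in Section \ref{proofs}. First we discuss their sharpness and some consequences.

\begin{rem}
Condition (\ref{sq}) cannot be weakened. Suppose that (\ref{main}) holds with $K=1$ for all functions $g_i(x)=e^{-\varepsilon y_ix^2}$ with $\varepsilon,y_i\geq0$. Taking logarithms and letting $\varepsilon\to0$, we find
$$-\varepsilon\sum_iy_i+\varepsilon^2\sum_{i,j}\rho_{ij}^2y_iy_j\leq-\varepsilon\sum_iy_i+\varepsilon^2\sum_ip_iy_i^2+O(\varepsilon^3).$$
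This gives (\ref{sq}) for $y\in\R^d_+$, and hence for all $y$. So, for every correlation matrix, Theorem \ref{holder} identifies the admissible exponents exactly in the log-concave case, and up to the factor $K$ in general. We have not optimized $K$, and we do not know whether $K=1$ always works.

The supremum over $b$ cannot be dropped, even for even functions. If $\rho_{ij}=d^{-1/2}$ for $i\ne j$, then (\ref{sq}) holds with $p_i=2$, while $E\prod\cosh U_i\geq2^{-d}\exp(d^{3/2}/2)$.
\end{rem}

\begin{rem}
For any $s_1,\cdots,s_d>0$, the numbers $p_i=s_i^{-1}\sum_j\rho_{ij}^2s_j$ satisfy (\ref{sq}), because $2y_iy_j\leq y_i^2s_j/s_i+y_j^2s_i/s_j$. Consequently, if $E[e^{-\theta f_i(b+\xi)}]\leq e^{s_i^2\theta^2/2}$ for all $i$, $b\in\R$ and $\theta\geq0$, then (\ref{main}) yields
\begin{equation}\label{lap}
E\exp\Big(-\theta\sum_{i=1}^df_i(U_i)\Big)\leq\exp\Big(\frac{K\theta^2}{2}\sum_{i,j=1}^d\rho_{ij}^2s_is_j\Big)\quad\forall\,\theta\geq0.
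\end{equation}
\end{rem}

\begin{rem}
Let $f$ be the sum of a bounded function and a Lipschitz function, and set $\tilde f(b)=Ef(b+\xi)$. The variable $\bar f(b+\xi)$ has mean $\tilde f(b)-\tilde f(0)-b\tilde f'(0)$, and it is sub-Gaussian about this mean, uniformly in $b$. Hence $(ii)$ reduces to
$$\tilde f''(0)>0\qquad\text{and}\qquad\tilde f(b)\geq\tilde f(0)+b\tilde f'(0)\quad\forall\,b\in\R.$$
Thus convexity is needed only after Gaussian smoothing, and only at the origin. For instance, $-\cos x$ satisfies $(i)$, while $\cos x$ and $\mathbf 1_{\{x>u\}}$ do not.
\end{rem}

\begin{rem}
A bound for vectors, in the form given in \cite{Dung}, follows at once. Let $f$ satisfy $(ii)$, let $S_1,\cdots,S_m$ be sums as in $(i)$ built on the same $U$, and suppose that their covariance matrix $\Sigma$ is invertible. If $\theta=\Sigma^{-1}t\in\R^m_+$, then $(i)$ applied to $\sum\theta_lS_l$ gives
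$$P(S_1-ES_1\leq-t_1,\cdots,S_m-ES_m\leq-t_m)\leq\exp\big(-c\,\langle t,\Sigma^{-1}t\rangle\big).$$
\end{rem}

\begin{rem}
Squared correlations are familiar from the theorem of Breuer and Major \cite{BM}, and from small ball estimates obtained through quadratic forms \cite{KLiS}. It is also known that centering or symmetry can improve Gaussian functional inequalities. See Fathi, Indrei and Ledoux \cite{FIL} for the logarithmic Sobolev inequality under a Poincar\'e assumption, and Nakamura and Tsuji \cite{NT} for inverse Brascamp--Lieb inequalities. We are not aware of an earlier H\"older-type inequality under the condition (\ref{sq}).
\end{rem}

\begin{exam}
If $g$ is even and non-increasing on $\R_+$, the supremum defining $\|g\|_{p,*}$ is attained at $b=0$. For such functions (\ref{main}) involves only the usual norms. Now let $f_i\geq0$ be even and non-decreasing on $\R_+$, with $0<s_i^2:=E[f_i(\xi)^2]<\infty$. Since $E[e^{-\theta(Y-EY)}]\leq e^{\theta^2E[Y^2]/2}$ for $Y\geq0$, we may apply (\ref{lap}) to $f_i-Ef_i(\xi)$. We obtain
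$$P\Big(\sum_{i=1}^d\big(f_i(U_i)-Ef_i(U_i)\big)\leq-t\Big)\leq\exp\left(-\frac{t^2}{2K\sum_{i,j}\rho_{ij}^2s_is_j}\right)\quad\forall\,t>0.$$
Each such function that is not almost everywhere constant is also positively correlated with $\xi^2$, so it satisfies $(ii)$. This class contains the even polynomials of \cite[Example 1.2]{Dung}, and also $\sqrt{|x|}$, $\log(1+x^2)$ and $\mathbf 1_{\{|x|>u\}}$ for $u>0$.
\end{exam}

\begin{exam}
Indicators of intervals are log-concave. Therefore \v{S}id\'ak's inequality \cite{Sid}, on the left below, has a converse with no extra constant: for all $u_i>0$,
$$\prod_{i=1}^dP(|U_i|\leq u_i)\leq P(|U_1|\leq u_1,\cdots,|U_d|\leq u_d)\leq\prod_{i=1}^dP(|U_i|\leq u_i)^{1/\sum_j\rho_{ij}^2}.$$
\end{exam}

\begin{exam}
Let $(U_i)_{i\in\mathbb Z}$ be a stationary normalized Gaussian sequence with $p:=\sum_{k\in\mathbb Z}\rho_{0k}^2<\infty$. Let $u>0$ and $q=P(|\xi|>u)$. Chernoff's argument and (\ref{main}) give, for every $d$ and $0<x<q$,
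$$P\big(\#\{1\le i\leq d:|U_i|>u\}\leq xd\big)\leq\exp\left(-\frac{d}{Kp}\Big(x\log\frac xq+(1-x)\log\frac{1-x}{1-q}\Big)\right).$$
This is the Chernoff bound for $d/(Kp)$ independent observations. It applies to fractional Gaussian noise with Hurst index $H\in(1/2,3/4)$, for which a common exponent in Theorem A must be of order at least $d^{2H-1}$.
\end{exam}

\section{Proofs}\label{proofs}

We use the stochastic control representation of Laplace transforms \cite{BD,Bor}, as in Lehec's proof of the Brascamp--Lieb inequality \cite{Leh}. Let $B$ be a Brownian motion in $\R^n$ on $[0,\Lambda]$, with filtration $(\mathcal F_t)$. A \emph{drift} is a progressively measurable process $h$ with $E\int_0^\Lambda|h_t|^2dt<\infty$. A function is \emph{regular} if it is smooth and each of its derivatives of order at least one is bounded. We write $P_vg(x)=Eg(x+\sqrt v\,\xi)$.

\begin{lem}\label{ito}
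Let $F:\R^k\to\R$ be regular, let $\sigma_t$ be a deterministic, piecewise constant $k\times n$ matrix, and put
$$w(t,x):=\log E\exp F\Big(x+\int_t^\Lambda\sigma_sdB_s\Big).$$
Then each space derivative of $w$ is bounded. If $h$ is a drift and $X_t=x+\int_0^t\sigma_sdB_s+\int_0^th_sds$, then for $0\leq s\leq\Lambda$,
$$EF(X_\Lambda)=Ew(s,X_s)+E\int_s^\Lambda\Big(\langle\nabla w(t,X_t),h_t\rangle-\frac12|\sigma_t^\intercal\nabla w(t,X_t)|^2\Big)dt.$$
\end{lem}

\begin{proof}
The space derivatives of $w$ are sums of joint cumulants of derivatives of $F$ under a tilted probability measure, so they are bounded. The heat equation for $e^w$ reads $\partial_tw+\frac12{\rm tr}(\sigma_t\sigma_t^\intercal\nabla^2w)+\frac12|\sigma_t^\intercal\nabla w|^2=0$. Now apply It\^o's formula.
\end{proof}

For random variables $X,Y$ with densities $\alpha,\beta$, let
$$\Delta(X,Y):=\Big(\int(\sqrt\alpha-\sqrt\beta)^2dx\Big)^{1/2}$$
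be their Hellinger distance. Its square is jointly convex in $(\alpha,\beta)$. The next lemma measures the cost of making a small Gaussian noise independent of a shift. What matters is that the bound is a \emph{product} of two standard deviations.

\begin{lem}\label{swap}
Let $G,N,N'$ be centered Gaussian variables with variances $v,\tau,\tau$, where $0<\tau\leq v/36$, and let $J\in L^2$. Suppose that $G$, $N'$ and the pair $(J,N)$ are independent. Then
$$\Delta(J+N+G,\ J+N'+G)\leq\frac{35}{v}\sqrt{\tau\Var J}.$$
\end{lem}

\begin{proof}
By scaling and translation, assume that $v=1$ and $EJ=0$. Let $\varphi$ be the standard normal density and $\varphi_y=\varphi(\cdot-y)$. The two densities to be compared are $\alpha=E\varphi_{J+N}$ and $\beta=E\varphi_{J+N'}$. We have
\begin{equation}\label{shift}
\int(\sqrt{\varphi_y}-\sqrt{\varphi_z})^2dx=2\big(1-e^{-(y-z)^2/8}\big)\leq\frac{(y-z)^2}{4}.
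\end{equation}
By convexity $\Delta^2\leq\tau/2$, so we may assume that $EJ^2\leq1$.

Let $\gamma=E\varphi_N=E\varphi_{N'}$, the centered normal density with variance $1+\tau$. Jensen's inequality gives $\beta=E\gamma(\cdot-J)\geq e^{-1/2}\gamma$ and $\gamma\geq e^{-\tau/2}\varphi$. Hence
\begin{equation}\label{lower}
\beta\geq\gamma/2\geq\varphi/4.
\end{equation}
Consider the norm $\|D\|^2=\int D^2/(\alpha+\beta)\,dx$, for which $\Delta\leq\|\alpha-\beta\|$. Define
$$R:=\sqrt{(N^2+N'^2)/\tau},\qquad A:=\{|J|\leq R/6\}.$$
Since $E[\varphi_N-\varphi_{N'}]=0$, we can write $\alpha-\beta=D_1+D_2-D_3$, where
\begin{align*}
D_1&=E\big[\mathbf 1_A(\varphi_{J+N}-\varphi_{J+N'}-\varphi_N+\varphi_{N'})\big],\\
D_2&=E\big[\mathbf 1_{A^c}(\varphi_{J+N}-\varphi_{J+N'})\big],\qquad D_3=E\big[\mathbf 1_{A^c}(\varphi_N-\varphi_{N'})\big].
\end{align*}

For any random variables $Y,Y'$, the Cauchy--Schwarz inequality, the bound $(a-b)^2/(a+b)\leq2(\sqrt a-\sqrt b)^2$ and (\ref{shift}) give
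$$\int\frac{\big(E[\mathbf 1_{A^c}(\varphi_Y-\varphi_{Y'})]\big)^2}{E[\varphi_Y+\varphi_{Y'}]}dx\leq E\left[\mathbf 1_{A^c}\int\frac{(\varphi_Y-\varphi_{Y'})^2}{\varphi_Y+\varphi_{Y'}}dx\right]\leq\frac12E\big[\mathbf 1_{A^c}(Y-Y')^2\big].$$
On $A^c$ we have $(N-N')^2\leq2\tau R^2\leq72\tau J^2$. Also $2\gamma\leq4(\alpha+\beta)$ by (\ref{lower}). It follows that
$$\|D_2\|\leq6\sqrt{\tau EJ^2},\qquad\|D_3\|\leq12\sqrt{\tau EJ^2}.$$

For $D_1$ we use the identity
$$\varphi_{J+N}-\varphi_{J+N'}-\varphi_N+\varphi_{N'}=\int_0^J\!\!\int_{N'}^N\varphi''(\cdot-y_1-y_2)\,dy_2\,dy_1.$$
On $A$, the points of this rectangle satisfy $|y_1+y_2|\leq R/6+\sqrt\tau R\leq R/3$, and its area is at most $|J|\sqrt{2\tau}R$. By (\ref{lower}),
$$\|\varphi''(\cdot-y)\|^2\leq4\int\frac{\varphi''(x-y)^2}{\varphi(x)}dx=4(2+4y^2+y^4)e^{y^2}\leq8e^{3y^2}.$$
The variable $R^2$ is exponential with mean $2$, so $E[R^2e^{R^2/3}]=18$. Therefore
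$$\|D_1\|\leq4\sqrt\tau\,E\big[|J|Re^{R^2/6}\big]\leq4\sqrt{18\,\tau EJ^2}\leq17\sqrt{\tau EJ^2}.$$
Adding the three estimates proves the lemma.
\end{proof}

Now let $\mu$ be a finitely supported probability measure on $(0,\Lambda]$ with mean $\ell$, and put
\begin{equation}\label{T}
T(t):=\int\Big(1-\frac{\Lambda-t}{\lambda}\Big)_+\mu(d\lambda),\quad t\in[0,\Lambda].
\end{equation}
This function is piecewise linear, goes from $0$ to $1$, and is strictly increasing where it is positive. For every convex function $m$ on $[0,1]$ with $m(0)=0$, we have
\begin{equation}\label{Tfacts}
\int_0^\Lambda T\,dt=\frac\ell2,\qquad\int_0^\Lambda m(T)\,dt\leq\ell\int_0^1m(r)dr,\qquad T^2\leq\ell\,T'\ \text{ a.e.}
\end{equation}
The first two relations are equalities when $\mu$ is a point mass, and they follow in general by linearity and Jensen's inequality. For the third, note that $T(t)\leq\mu(\lambda>\Lambda-t)$ and $T'(t)=\int_{\lambda>\Lambda-t}\lambda^{-1}\mu(d\lambda)$, and use the Cauchy--Schwarz inequality.

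The main step is the following one-dimensional estimate.

\begin{lem}\label{key}
Let $M_t=\int_0^t\sigma_sdB_s$ be real valued, with $\sigma$ as in Lemma \ref{ito} and $EM_t^2=T(t)$ given by (\ref{T}). For every regular $F:\R\to\R$ and every real drift $h$,
\begin{equation}\label{keyineq}
EF\Big(M_\Lambda+\int_0^\Lambda h_tdt\Big)\leq\log\sup_{b\in\R}P_1e^F(b)+\frac{K\ell}{2}\,E\int_0^\Lambda h_t^2dt,
\end{equation}
with $K=10^6$. If $F$ is concave and tends to $-\infty$ at $\pm\infty$, then (\ref{keyineq}) holds with $K=1$.
\end{lem}

\begin{proof}
We may assume that the supremum is finite and, after adding a constant to $F$, equal to $1$. Put $g=e^F$ and $X_t=M_t+\int_0^th_sds$. Let $\delta=1/72$, and define $t_0>t_1>\cdots$ by $T(t_j)=2^{-j}\delta$.

\smallskip
\noindent\emph{Step 1: the drift after $t_0$.} Apply Lemma \ref{ito} to $F/2$. By (\ref{Tfacts}), for almost every $t\geq t_0$ the integrand satisfies
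$$w_xh_t-\frac12T'w_x^2\leq\frac{h_t^2}{2T'}\leq\frac{\ell h_t^2}{2\delta^2}.$$
Hence
$$EF(X_\Lambda)\leq2E\log\big(P_{1-\delta}\sqrt g\big)(X_{t_0})+\frac{\ell}{\delta^2}E\int_0^\Lambda h_t^2dt.$$
Set $\psi=\sqrt{P_{1/2}g}-1$. Comparing the Gaussian densities, we get $P_{1/2}g\leq\sqrt2P_1g\leq\sqrt2$, so $|\psi|\leq1$. By Jensen's inequality, $P_{1-\delta}\sqrt g\leq1+P_{1/2-\delta}\psi$. With $\xi$ independent of $B$, define
$$J:=\int_0^{t_0}h_tdt,\qquad Y_j:=J+M_{t_j}+\sqrt{\tfrac12-T(t_j)}\;\xi,\qquad Y_\infty:=J+\sqrt{\tfrac12}\;\xi.$$
Since $\log(1+x)\leq x$, we arrive at
\begin{equation}\label{step1}
EF(X_\Lambda)\leq2E\psi(Y_0)+72^2\ell\,E\int_0^\Lambda h_t^2dt.
\end{equation}

\noindent\emph{Step 2: comparison with $Y_\infty$.} Let $\alpha,\beta$ be the densities of $Y_0,Y_\infty$. Write $\Delta=\Delta(Y_0,Y_\infty)$ and $\eta^2=\int\psi^2\beta$. We have $\int(1+\psi)^2\beta=EP_1g(J)\leq1$, that is, $2\int\psi\beta\leq-\eta^2$. Using
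$$\alpha=\beta+2\sqrt\beta(\sqrt\alpha-\sqrt\beta)+(\sqrt\alpha-\sqrt\beta)^2$$
and $|\psi|\leq1$, we obtain
\begin{equation}\label{step2}
2E\psi(Y_0)\leq-\eta^2+4\eta\Delta+2\Delta^2\leq6\Delta^2.
\end{equation}

\noindent\emph{Step 3: the drift before $t_0$.} Condition on $\mathcal F_{t_{j+1}}$. Then $M_{t_{j+1}}$ is a constant, and $N=M_{t_j}-M_{t_{j+1}}$ is centered Gaussian with variance $\tau=T(t_{j+1})\leq1/144$. Replacing $N$ by an independent copy, while keeping $J$, turns the conditional law of $Y_j$ into that of $Y_{j+1}$. Lemma \ref{swap} applies with $v=\frac12-T(t_j)\geq35/72$. By the convexity of $\Delta^2$,
$$\Delta(Y_j,Y_{j+1})\leq72\sqrt{T(t_{j+1})\,E\Var(J|\mathcal F_{t_{j+1}})}\leq72\sqrt{T(t_{j+1})}\int_{t_{j+1}}^{t_0}\sqrt{Eh_t^2}\,dt.$$
In the last inequality we used that $\int_0^{t_{j+1}}h_tdt$ is $\mathcal F_{t_{j+1}}$-measurable.

Replacing the whole of $M_{t_j}$ by an independent copy turns the law of $Y_j$ into that of $Y_\infty$. So (\ref{shift}) and convexity show that $\Delta(Y_j,Y_\infty)\to0$. Moreover, summing a geometric series gives $\sum_{j:\,t_{j+1}\leq t}\sqrt{T(t_{j+1})}\leq4\sqrt{T(t)}$. The triangle inequality and (\ref{Tfacts}) now yield
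$$\Delta\leq288\int_0^{t_0}\sqrt{T(t)Eh_t^2}\,dt\leq288\Big(\frac\ell2E\int_0^\Lambda h_t^2dt\Big)^{1/2}.$$
Together with (\ref{step1}) and (\ref{step2}), this proves (\ref{keyineq}), since $6\cdot288^2+2\cdot72^2<10^6$.

\smallskip
\noindent\emph{Step 4: concave $F$.} Let $w$ now be the function that Lemma \ref{ito} associates with $F$. It is concave in $x$ by Pr\'ekopa's theorem, and $w(0,\cdot)=\log P_1g$ attains its maximum $0$ at some point $b$. Let $X^*$ solve
$$X^*_t=b+M_t+\int_0^tT'(s)w_x(s,X^*_s)ds,$$
and put $v_t=w_x(t,X^*_t)$ and $\Gamma_t=-w_{xx}(t,X^*_t)\geq0$. Differentiating $w_t+\frac12T'(w_{xx}+w_x^2)=0$ in $x$ and using It\^o's formula, we get
$$dv_t=-\Gamma_tdM_t,\quad v_0=0,\qquad d\Gamma_t=-w_{xxx}(t,X^*_t)dM_t+\Gamma_t^2T'(t)dt.$$
Thus $v$ is a martingale and $\Gamma$ is a bounded non-negative submartingale. In particular, $E\Gamma_t^2$ is non-decreasing. Therefore
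$$Ev_t^2=\int_0^tE\Gamma_s^2\,dT(s)=m(T(t))$$
for a convex function $m$ with $m(0)=0$.

Let $I=\int_0^1m(r)dr=E\int_0^\Lambda T'v_t^2dt$. Lemma \ref{ito} gives $EF(X^*_\Lambda)=I/2$. Since $v_\Lambda=F'(X^*_\Lambda)$, concavity implies
\begin{align*}
EF(X_\Lambda)&\leq\frac I2+E\Big[v_\Lambda\Big(\int_0^\Lambda h_tdt-b-\int_0^\Lambda T'v_tdt\Big)\Big]=-\frac I2+E\int_0^\Lambda v_th_tdt\\
&\leq-\frac I2+\frac1{2\ell}\int_0^\Lambda m(T(t))dt+\frac\ell2E\int_0^\Lambda h_t^2dt.
\end{align*}
By (\ref{Tfacts}), the first two terms have a non-positive sum. This is (\ref{keyineq}) with $K=1$.
\end{proof}

\begin{rem}
The usual entropy bound would charge $h_t^2/(2T'(t))$ for the drift, which is large while the noise is slow. In Lemma \ref{key} this early drift is nearly independent of $M_\Lambda$, so it acts almost as a random translation and the supremum over $b$ absorbs it. To exploit this, we reveal the directions of strongest correlation first and slowly. Revealing a Gaussian field scale by scale in the control representation is a standard device in field theory; see \cite{BG}.
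\end{rem}

\noindent{\bf Proof of Theorem \ref{holder}.} Put $q_i=Kp_i$. We first reduce to the case where each $F_i=\log g_i$ satisfies the assumptions of Lemma \ref{key}.

In the general case, replace $g_i^{q_i}$ by $\varepsilon+P_\varepsilon(g_i^{q_i}\wedge L)$. This function has a regular logarithm, and $\|g_i\|_{q_i,*}^{q_i}$ grows by at most $\varepsilon$. Letting $\varepsilon\to0$ and then $L\to\infty$, we recover $g_i$ almost everywhere, and Fatou's lemma applies.

In the log-concave case, monotone convergence lets us assume that $g_i$ has compact support. We may also assume that $g_i$ is not almost everywhere zero. The functions $F_{i,k}(x)=\sup_y(F_i(y)-k|x-y|)$ are concave and Lipschitz, tend to $-\infty$ linearly, and decrease to $F_i$ almost everywhere. Hence $e^{q_iF_{i,k}}\to g_i^{q_i}$ in $L^1(dx)$, and the norms $\|\cdot\|_{q_i,*}$ converge. Finally, $P_\varepsilon F_{i,k}$ is regular, concave and within $k\sqrt\varepsilon$ of $F_{i,k}$. This completes the reduction.

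Next we choose weights. The symmetric matrix $(\rho_{ij}^2/\sqrt{p_ip_j})$ has non-negative entries, and its largest eigenvalue is at most $1$ by (\ref{sq}). Take a positive Perron--Frobenius eigenvector on each irreducible block, and divide its $i$-th entry by $\sqrt{p_i}$. This gives $a_1,\cdots,a_d>0$ such that
\begin{equation}\label{PF}
\ell_i:=\sum_{j=1}^d\rho_{ij}^2a_j\leq p_ia_i,\quad i=1,\cdots,d.
\end{equation}
Write $U_i=\langle x_i,Z\rangle$, where $Z$ is a standard Gaussian vector in $\R^n$ and the unit vectors $x_i$ span $\R^n$. Let $W=\sum_ia_ix_ix_i^\intercal$, with eigenvalues $\lambda_k>0$ and orthonormal eigenvectors $e_k$. Set $\Lambda=\max_k\lambda_k$ and
$$\sigma_t:=\sum_{k=1}^n\lambda_k^{-1/2}\,\mathbf 1_{\{t>\Lambda-\lambda_k\}}\,e_ke_k^\intercal,\quad t\in[0,\Lambda].$$
Then $\int_0^\Lambda\sigma_t^2dt$ is the identity matrix, and $\sigma_tW\sigma_t$ is an orthogonal projection. The martingale $M^i_t=\langle x_i,\int_0^t\sigma_sdB_s\rangle$ has variance (\ref{T}) with $\mu=\sum_k\langle x_i,e_k\rangle^2\delta_{\lambda_k}$. The mean of this measure is $\langle Wx_i,x_i\rangle=\ell_i$.

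Apply Lemma \ref{ito} to $F(x)=\sum_iF_i(\langle x_i,x\rangle)$ and to the solution of
$$dX_t=\sigma_t(dB_t+v_tdt),\qquad v_t=\sigma_t\nabla w(t,X_t),\qquad X_0=0,$$
which exists because $\nabla w$ is bounded and Lipschitz in $x$. With $h^i_t=\langle x_i,\sigma_tv_t\rangle$, we obtain
$$\log E\prod_{i=1}^dg_i(U_i)=w(0,0)=\sum_{i=1}^dEF_i\Big(M^i_\Lambda+\int_0^\Lambda h^i_tdt\Big)-\frac12E\int_0^\Lambda|v_t|^2dt.$$
By (\ref{PF}) we have $K\ell_i/q_i\leq a_i$. So Lemma \ref{key}, applied to $q_iF_i$, gives
$$EF_i\Big(M^i_\Lambda+\int_0^\Lambda h^i_tdt\Big)\leq\log\|g_i\|_{q_i,*}+\frac{a_i}{2}E\int_0^\Lambda(h^i_t)^2dt.$$
Since $\sum_ia_i(h^i_t)^2=\langle\sigma_tW\sigma_tv_t,v_t\rangle\leq|v_t|^2$, summing over $i$ proves (\ref{main}).\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{char}.} We may assume that $Ef(\xi)=0$. Expand $f=\sum_{k\geq1}c_kH_k$ in the monic Hermite polynomials. Then $\bar f=\sum_{k\geq2}c_kH_k\neq0$ and $2c_2=E[(\xi^2-1)f(\xi)]$.

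\smallskip
$(ii)\Rightarrow(i)$. Discard the indices with $a_i=0$. Write $S=L+\bar S$, where $L=c_1\sum a_iU_i$ and $\bar S=\sum a_i\bar f(U_i)$. By the orthogonality of the Wiener chaoses,
$$\Var S=\Var L+\Var\bar S,\qquad\Var\bar S\geq2c_2^2\sum_{i,j}\rho_{ij}^2a_ia_j.$$
Let $\kappa=\max\{1,Ks^2/(2c_2^2)\}$. By (\ref{lap}) with $f_i=a_i\bar f$ and $s_i=a_is$, we have $E[e^{-\theta\bar S}]\leq\exp(\kappa\theta^2\Var\bar S/2)$. As $L$ is Gaussian,
$$E[e^{-\theta S}]\leq\big(E[e^{-2\theta L}]\,E[e^{-2\theta\bar S}]\big)^{1/2}\leq\exp(\kappa\theta^2\Var S).$$
Markov's inequality gives (\ref{tail}) with $c=1/(4\kappa)$.

\smallskip
$(i)\Rightarrow(ii)$. For centered variables and a fixed $c$, inequality (\ref{tail}) passes to limits in law along which the variances converge. In particular, it passes to limits in $L^2$.

\smallskip
\noindent\emph{Step 1: two reductions.} Let $k$ be the first index with $c_k\neq0$. Let $V,\xi_1,\xi_2,\cdots$ be independent standard normal variables. By the law of large numbers and Mehler's formula, we have in $L^2$
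$$\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\frac{1}{n\varepsilon^k}\sum_{j=1}^nf\big(\varepsilon V+\sqrt{1-\varepsilon^2}\,\xi_j\big)=\lim_{\varepsilon\downarrow0}\sum_{l\geq k}c_l\varepsilon^{l-k}H_l(V)=c_kH_k(V).$$
So the sums in $(i)$ may also contain terms $a\,c_kH_k(V)$, where $a\geq0$ and $V$ is a standard normal variable, jointly Gaussian with the others. If $k=1$, adding the terms $a_ic_1H_1(-U_i)$ shows that $\bar f$ satisfies $(i)$. If $k\geq2$, then $\bar f=f$. Applying the same argument to $\bar f$, we see that $c_rH_r$ also satisfies $(i)$, where $r$ is the first index $\geq2$ with $c_r\neq0$.

\smallskip
\noindent\emph{Step 2: proof of (\ref{cond}).} Let $Z_0,Z_1,\cdots$ be independent standard normal variables. Put
$$\varepsilon=d^{-1/3},\qquad U_i=\varepsilon Z_0+\sqrt{1-\varepsilon^2}Z_i,\qquad S_d=\sum_{i=1}^d\bar f(U_i).$$
With $\nu=E[\bar f(\xi)^2]$, we have $\Var S_d\leq(d+d^2\varepsilon^4)\nu=(1+o(1))\nu d$. Integrating (\ref{tail}) gives, for $\theta\geq0$,
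$$E[e^{-\theta S_d}]\leq1+\theta\sqrt{\pi\Var S_d/c}\;\exp\Big(\frac{\theta^2\Var S_d}{4c}\Big).$$
Hence $\limsup d^{-1}\log E[e^{-\theta S_d}]\leq\nu\theta^2/(4c)$.

On the other hand, $E[e^{-\theta S_d}]=E[\Psi(\varepsilon,\varepsilon Z_0)^d]$, where
$$\Psi(\varepsilon,y):=\big(P_{1-\varepsilon^2}e^{-\theta\bar f}\big)(y).$$
Fatou's lemma, applied to the Gaussian densities, shows that $\Psi$ is lower semicontinuous. For fixed $b$, the event $\{|\varepsilon Z_0-b|\leq\varepsilon\}$ has probability $\exp(-O(\varepsilon^{-2}))=e^{-o(d)}$. Therefore $\liminf d^{-1}\log E[e^{-\theta S_d}]\geq\log\Psi(0,b)$. This proves (\ref{cond}) with $s^2=\nu/(2c)$.

\smallskip
\noindent\emph{Step 3: $r=2$.} Let $Z=(Z_0,\cdots,Z_n)$. For $x\in\R^{n+1}\setminus\{0\}$, the variable $|x|^rH_r(\langle x,Z\rangle/|x|)$ is $r!$ times the coefficient of $u^r$ in $\exp(u\langle x,Z\rangle-u^2|x|^2/2)$. Let $V_n$ be its average over $x=(1,n^{-1/4}\zeta)$, where $\zeta$ has the standard Gaussian law on $\R^n$. The averaging takes place in a finite-dimensional space of polynomials in $Z$, so $V_n$ is an $L^2$-limit of finite averages. By Step 1, $c_rV_n$ satisfies (\ref{tail}).

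Put $Y_n=n^{-1/2}\sum_{j=1}^n(Z_j^2-1)$. The average of the generating function is
$$e^{uZ_0-u^2/2}\Big(1+\frac{u^2}{\sqrt n}\Big)^{-n/2}\exp\left(\frac{u^2(\sqrt n+Y_n)}{2(1+u^2/\sqrt n)}\right).$$
Expanding its logarithm in powers of $u$, we see that $V_n=Q_n(Z_0,Y_n)$. Here the polynomials $Q_n$ have degree at most $r$ and converge coefficientwise to
$$Q(z,y):=\frac{\partial^r}{\partial u^r}\Big|_{u=0}\exp\Big(uz+\frac{u^2(y-1)}{2}-\frac{u^4}{4}\Big).$$
The variables $Y_n$ converge in law, with all their moments, to a centered Gaussian variable $Y$ of variance $2$, independent of $Z_0$. Thus $c_rQ(Z_0,Y)$ is centered and satisfies (\ref{tail}).

As $R\to\infty$, the function $R^{-r}Q(Rz,-R^2y)$ converges locally uniformly to a polynomial whose value at $(z,1)$ is $H_r(z)$. Choose $z_0$ with $c_rH_r(z_0)<0$. Then there are a neighborhood $O$ of $(z_0,1)$ and constants $\eta,C>0$ such that, for large $R$,
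$$P\big(c_rQ(Z_0,Y)\leq-\eta R^r\big)\geq P\big((Z_0/R,-Y/R^2)\in O\big)\geq e^{-CR^4}.$$
By (\ref{tail}), the left side is at most $e^{-c'R^{2r}}$ for some $c'>0$. Hence $r=2$, that is, $c_2\neq0$.

Finally, apply Jensen's inequality in (\ref{cond}) and let $\theta\downarrow0$. This gives $0\leq E\bar f(b+\xi)=\sum_{k\geq2}c_kb^k$ for all $b$. So $c_2>0$, and $(ii)$ holds.\hfill$\square$

\end{document}
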